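# Near-Optimal Coreset Variance Reduction on Every Training Set, for Smooth Convex Losses with Data-Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods speed up training by letting one core point stand for the examples near it. Inside a variance-reduced method this gives linear convergence, but only down to a gap set by the size of the cells. In this paper, we determine how much any algorithm can gain from the geometry of a training set. We consider $\ell_2$-regularized sums of $m$ smooth convex losses whose gradients are Lipschitz in the example with respect to a known metric. We count gradient queries in the worst case over such losses, with no limit on the model dimension. For every finite metric space, the randomized query complexity equals, up to factors polylogarithmic in $m$ alone, a sum over accuracy levels of the cost of the best coreset at each level. This cost depends on the number of cells, the square roots of their masses, and the mean distance to the core points. The upper bound is attained by an accelerated coreset method with no gap, and the lower bound holds for all randomized algorithms. For gradients that are Hölder smooth in $d$-dimensional data, we also determine the complexity on sufficiently fine grids up to constant factors.

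## Introduction

Variance reduction is a standard tool for minimizing a regularized average of $m$ smooth convex losses. With condition number $\kappa$, SVRG (Johnson and Zhang 2013) halves the error using $O(m+\kappa)$ gradients, and acceleration lowers this to $O(m+\sqrt{m\kappa})$ (Allen-Zhu 2017). Lower bounds show that little more is possible when the losses are unrelated (Agarwal and Bottou 2015; Woodworth and Srebro 2016). In learning problems, however, nearby examples have nearby gradients.

Many methods exploit this. The Approximation Vector Machine (Le et al. 2017) replaces each example by a core point in the gradient of a kernel machine. CSVRG (Tan, Zhang, and Wang 2019) does the same inside SVRG. It converges linearly up to an additive gap whose bound is of first order in the cell diameter, and its authors ask how to reduce that gap. CRAIG (Mirzasoleiman, Bilmes, and Leskovec 2020) trains on a weighted subset and also reaches a neighborhood of the optimum. Hofmann et al. (2015) keep the gradient unbiased while sharing stored gradients among neighbors. Allen-Zhu, Yuan, and Sridharan (2016) accelerate linear predictors on clustered data, and Jadbabaie, Makur, and Shah (2020) interpolate gradients by local polynomials.

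The closest upper bound comes from the theory of noisy finite sums. If each of $r$ equal cells is regarded as one component with gradient variance $\sigma_0^2$, the method of Kulunchakov and Mairal (2020) needs $O((r+\sqrt{r\kappa})\log(1/\varepsilon)+\sigma_0^2/(\nu\varepsilon))$ gradients, where $\nu$ is the strong convexity parameter.

These guarantees do not say which coreset is right for a given training set, or whether some other use of its geometry would be much faster. To our knowledge, no lower bound in terms of this geometry was known.

**Our contributions** We answer both questions for smooth convex losses whose gradients are Lipschitz in the example. A coreset with cell masses $p_1,\dots,p_r$ and mean distance $W$ to the core points is assigned the cost

$$r+\sqrt{\kappa}\sum_{j=1}^r\sqrt{p_j}+\frac{W^2}{\nu u}$$

at accuracy $u$. Let $\Gamma(u)$ be the least cost. Let $T^*(\varepsilon)$ be the number of queries that the best randomized algorithm needs to reduce the error from $\Delta$ to $\varepsilon\le\Delta/32$, in the worst case over the losses and the model dimension. Theorems 4 and 7 show that, on every training set,

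$$\frac{c}{\log^6(2m)}\,I(\varepsilon)\le T^*(\varepsilon)\le C\sqrt{\log(2m)}\,I(\varepsilon),\qquad I(\varepsilon)=\sum_{s\ge0:\ 2^s\varepsilon<\Delta}\Gamma(2^s\varepsilon), \tag{1}$$

with universal constants $c,C>0$. The ratio of the two bounds does not depend on $\kappa$ or $\varepsilon$, so (1) also determines the rate of linear convergence up to that ratio. The classical complexities of one smooth function, of stochastic optimization and of an unstructured finite sum correspond to three particular metrics.

The lower bound is the main new step. When a greedy procedure fails to find a cheap coreset, its run exhibits separated sets of examples, and we plant an independent hard problem on each set.

For $\alpha$-Hölder gradients on $[0,1]^d$ and fixed $\kappa$, our method improves the dependence $\varepsilon^{-d/(2\alpha)}$ of Jadbabaie, Makur, and Shah (2020) to $\varepsilon^{-d/(d+2\alpha)}$. On sufficiently fine grids, we prove that its joint dependence on $\varepsilon$ and $\kappa$ is optimal up to constants.

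**Paper outline** We first define coresets and the query model. Then we present the method and analyze its convergence. After that, we prove the lower bound and give applications. Theorems are proved in the main text, and lemmas in the supplementary material.

## Preliminaries

### Notations

The examples are indexed by $[m]=\{1,\dots,m\}$ and carry a pseudometric $\rho$. The mass of $A\subseteq[m]$ is $p(A)=|A|/m$. We fix $L\ge\nu>0$ and write $\kappa=L/\nu$ and $\Lambda=\log_2(2m)$.

### Constructing Coreset

**Definition 1** (coreset). *A coreset is a partition of $[m]$ into cells $P_1,\dots,P_r$, with a core point in $[m]$ for each cell. If $c(i)$ denotes the core point of the cell containing $i$, the distortion is $W=\frac1m\sum_i\rho(i,c(i))$.*

**Definition 2** (cost). *The cost of a coreset at accuracy $u>0$ is $r+\sum_j\sqrt{\kappa p(P_j)}+W^2/(\nu u)$. Its minimum over all coresets is $\Gamma(u)$.*

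The function $\Gamma$ is nonincreasing. The definition and the partition into singletons give

$$\Gamma(2u)\ge\Gamma(u)/2,\qquad 1+\sqrt\kappa\le\Gamma(u)\le m+\sqrt{m\kappa}. \tag{2}$$

We construct coresets by greedy set cover (Chvátal 1979). Given $\theta>0$, the price of a nonempty set $A$ with core point $c$ is

$$\mathrm{pr}(A,c)=1+\sqrt{\kappa p(A)}+\frac1{m\theta}\sum_{i\in A}\rho(i,c).$$

While the set $U$ of uncovered examples is nonempty, we choose $A\subseteq U$ and $c\in[m]$ to minimize the ratio $\mathrm{pr}(A,c)/p(A)$, and make $A$ a cell.

**Lemma 1.** *Let $J$ be the total price of the greedy coreset.*

*(a) Its cost at accuracy $u$ is at most $J+\theta^2J^2/(\nu u)$.*

*(b) At some step, the uncovered set $U$ and the minimum ratio $t$ satisfy $t\,p(U)\ge J/\Lambda$.*

*(c) If $\nu u/\Gamma(u)\le\theta^2\le2\nu u/\Gamma(u)$, its cost is at most $10\Lambda^2\Gamma(u)$.*

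**Remark 1.** For a given core point and cell size, the best cell consists of the nearest uncovered examples. By (2), it suffices to try $O(\Lambda)$ values of $\theta$. Hence a coreset of cost $O(\Lambda^2\Gamma(u))$ can be found in polynomial time without any gradient query.

### Formulation

Let $\mathcal K$ be a closed convex subset of a Hilbert space $\mathbb H$ with $0\in\mathcal K$. We solve

$$\min_{w\in\mathcal K}\ f(w)=\frac\nu2\|w\|^2+\ell(w),\qquad \ell=\frac1m\sum_{i=1}^m\ell_i .$$

Let $w^*$ be the minimizer and $F(w)=f(w)-f(w^*)$. We assume:

- **(A1)** Each $\ell_i$ is convex and $L$-smooth on $\mathbb H$.
- **(A2)** $\|\nabla\ell_i(w)-\nabla\ell_{i'}(w)\|\le\rho(i,i')$ for all $i,i'$ and all $w\in\mathcal K$.
- **(A3)** $F(0)\le\Delta$.

An algorithm knows $\rho,\nu,L,\Delta$ and $\mathcal K$. A query $(i,w)$ with $w\in\mathcal K$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$. Queries may be adaptive and randomized, and need not lie in the span of earlier gradients.

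**Definition 3** (complexity). *$T^*(\varepsilon)$ is the infimum of the numbers $T$ with the following property. For every $\mathbb H$ and $\mathcal K$ there is an algorithm that, whenever (A1)–(A3) hold, makes at most $T$ queries in expectation and returns $\hat w\in\mathcal K$ with $\mathbb EF(\hat w)\le\varepsilon$.*

## The Proposed Optimization Method

In this section, we describe the gradient estimator and then the algorithm.

### Coreset Approximation

We merge the cells into $M$ groups $E_1,\dots,E_M$. Group $g$ has mass $\mu_g=p(E_g)$, has $r_g$ core points, and keeps its own snapshot $\tilde w_g$. This allows groups of light cells to be refreshed less often.

The predicted gradient of example $i$ is $h_i(w)=\nabla\ell_{c(i)}(w)$. With $e_i=\rho(i,c(i))$, we have

$$\|h_i(w)-\nabla\ell_i(w)\|\le e_i\quad(w\in\mathcal K),\qquad W=\frac1m\sum_ie_i. \tag{3}$$

The analysis uses only (3) and the fact that $r_g$ queries at $w$ determine $h_i(w)$ for all $i\in E_g$. We will later use other predictions with these two properties, always with $r=\sum_gr_g$.

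Put $Z=\sum_g\sqrt{\mu_gr_g}$ and $\pi_g=\sqrt{\mu_gr_g}/Z$. Example $i\in E_g$ is sampled with probability

$$\omega_i=\frac{\pi_g}{2m\mu_g}+\frac{e_i}{2mW}.$$

If $W=0$, we double the first term and omit the second. Writing $g(i)$ for the group of $i$, the estimator at $w$ is

$$v=\frac{\nabla\ell_i(w)-h_i(\tilde w_{g(i)})}{m\omega_i}+\frac1m\sum_{j=1}^mh_j(\tilde w_{g(j)}). \tag{4}$$

CSVRG approximates all three terms of the SVRG estimator. Here, as in Hofmann et al. (2015), only the two snapshot terms are approximated, so their errors cancel in expectation.

### Optimization Algorithm

For an integer $N\ge1$, set

$$B_g=\frac{8\kappa\mu_g}{N\pi_g},\qquad B=\sum_gB_g,\qquad \beta_g=\frac{1+MB_g}{N+1}.$$

**Algorithm 1** One stage of accelerated coreset variance reduction

**Require:** $\tilde w\in\mathcal K$, a grouped coreset, and $N$.

1. Set $z=\tilde w_1=\dots=\tilde w_M=\tilde w$ and query all core points at $\tilde w$.
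2. Repeat $3N$ times:
   - Set $w=(z+\sum_gB_g\tilde w_g)/(1+B)$.
   - Draw $i\sim\omega$ and compute $v$ by (4).
   - Let $z^+$ be the projection of $(Nz-v/\nu)/(N+1)$ onto $\mathcal K$.
   - Set $w^+=(z^++\sum_gB_g\tilde w_g)/(1+B)$.
   - For each $g$, independently with probability $\beta_g$, set $\tilde w_g=w^+$ and query the core points of group $g$ there.
   - Set $z=z^+$.
3. Return $\frac1M\sum_g\tilde w_g$.

**Remark 2.** Pulling the iterate toward a snapshot is due to Allen-Zhu (2017), and random refreshes follow Kovalev, Horváth, and Richtárik (2020). For noiseless finite sums, a rate involving the sum of the square roots of the smoothness constants was obtained by Jin, Sidford, and Tian (2022).

## Convergence Analysis

We first bound the error of the estimator, and then derive the convergence rate.

### Bounded Approximation Error

Let $D(w',w)=\ell(w')-\ell(w)-\langle\nabla\ell(w),w'-w\rangle$.

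**Lemma 2.** *Under (A1) and (3), the estimator satisfies $\mathbb Ev=\nabla\ell(w)$ and*

$$\mathbb E\|v-\nabla\ell(w)\|^2\le\nu N\sum_gB_gD(\tilde w_g,w)+4W^2.$$

### Convergence Rate

**Theorem 3.** *Assume (A1) and (3), and let $N\ge\max\{r,Z\sqrt{8M\kappa}\}$. Algorithm 1 makes at most $10N$ queries in expectation, and its output $\hat w$ satisfies*

$$\mathbb EF(\hat w)\le\frac14F(\tilde w)+\frac{4W^2}{\nu N}.$$

*Proof.* Since $\mu_gr_g/\pi_g=Z\sqrt{\mu_gr_g}$, we have $M\sum_gB_gr_g=8M\kappa Z^2/N\le N$. Thus $\beta_g\le1$, and one iteration makes $1+\sum_g\beta_gr_g\le3$ queries in expectation. The total is at most $r+9N\le10N$. All iterates lie in $\mathcal K$ by convexity.

Consider one iteration and condition on the past. Let $Q(x)=\frac\nu2\|x\|^2$ and $A(x)=\ell(w)+\langle\nabla\ell(w),x-w\rangle$. We have $w^+-w=(z^+-z)/(1+B)$ and $B\ge8\kappa/N$. Since $A$ is affine, smoothness gives

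$$(1+B)\ell(w^+)\le A(z^+)+\sum_gB_gA(\tilde w_g)+\frac{\nu N}{16}\|z^+-z\|^2.$$

Here $A(\tilde w_g)=\ell(\tilde w_g)-D(\tilde w_g,w)$ and $A(z^+)\le\ell(w^*)+\langle\nabla\ell(w),z^+-w^*\rangle$. Using the convexity of $Q$, we obtain

$$\begin{aligned}(1+B)F(w^+)\le{}&\sum_gB_g\big[F(\tilde w_g)-D(\tilde w_g,w)\big]+\frac{\nu N}{16}\|z^+-z\|^2\\&+\langle\nabla\ell(w),z^+-w^*\rangle+Q(z^+)-Q(w^*).\end{aligned} \tag{5}$$

The point $z^+$ minimizes the $\nu(N+1)$-strongly convex function $\langle v,x\rangle+Q(x)+\frac{\nu N}2\|x-z\|^2$ over $\mathcal K$. Hence

$$\begin{aligned}\langle v,z^+-w^*\rangle+Q(z^+)-Q(w^*)\le{}&\frac{\nu N}2\big(\|z-w^*\|^2-\|z^+-z\|^2\big)\\&-\frac{\nu(N+1)}2\|z^+-w^*\|^2.\end{aligned} \tag{6}$$

For $\xi=\nabla\ell(w)-v$, Young's inequality gives

$$\langle\xi,z^+-w^*\rangle\le\langle\xi,z-w^*\rangle+\frac{\|\xi\|^2}{\nu N}+\frac{\nu N}4\|z^+-z\|^2. \tag{7}$$

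Substitute (6) and (7) into (5) and take expectations. The total coefficient of $\|z^+-z\|^2$ is negative, and Lemma 2 cancels the terms containing $D$. Therefore

$$\mathbb E\Big[(1+B)F(w^+)+\frac{\nu(N+1)}2\|z^+-w^*\|^2\Big]\le\sum_gB_gF(\tilde w_g)+\frac{\nu N}2\|z-w^*\|^2+\frac{4W^2}{\nu N}. \tag{8}$$

Let $\Psi=\frac1M\sum_gF(\tilde w_g)+\frac\nu2\|z-w^*\|^2$. After the refresh, its first term has expectation

$$\frac1M\sum_g(1-\beta_g)F(\tilde w_g)+\frac{1+B}{N+1}\mathbb EF(w^+).$$

Dividing (8) by $N+1$ and using the definition of $\beta_g$, we get

$$\mathbb E\Psi^+\le\frac N{N+1}\Psi+\frac1{N+1}\cdot\frac{4W^2}{\nu N}.$$

Initially $\Psi\le2F(\tilde w)$ by strong convexity, and at the end $F(\hat w)\le\Psi$ by convexity. Since $(N/(N+1))^{3N}\le1/8$, the claim follows. □

**Theorem 4.** *For every pseudometric $\rho$ and every $\varepsilon<\Delta$, we have $T^*(\varepsilon)=O(\sqrt\Lambda\,I(\varepsilon))$. Moreover, under (A1)–(A3), any single coreset reaches expected error $\varepsilon$ with an expected number of queries*

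$$O\Big((r+\sqrt{r\kappa})\log\frac{2\Delta}\varepsilon+\frac{W^2}{\nu\varepsilon}\Big). \tag{9}$$

*Proof.* Start at $0$ and run one stage for each $u=2^s\varepsilon<\Delta$, in decreasing order, with

$$N=\big\lceil\max\{r,\ Z\sqrt{8M\kappa},\ 8W^2/(\nu u)\}\big\rceil.$$

By Theorem 3, the stage turns expected error at most $2u$ into expected error at most $u$.

For the first claim, use a coreset of cost $\Gamma(u)$ in that stage, and group its cells by $\lfloor\log_2|P_j|\rfloor$. Then $M\le\Lambda$. Masses within a group differ by a factor of at most two, so $Z\le\sqrt2\sum_j\sqrt{p(P_j)}$. Hence $N=O(\sqrt\Lambda\,\Gamma(u))$. For (9), take $M=1$, so that $Z=\sqrt r$, and sum over the stages. □

## Lower Bound

In this section, we extract separated sets from the greedy procedure, construct hard losses, and combine the two.

### Separated Sets

**Lemma 5.** *For every $u>0$ there are $\tau>0$, nonempty sets $A_1,\dots,A_R\subseteq[m]$ at pairwise distance at least $\tau$, and real numbers $n_1,\dots,n_R$ with sum $n$, such that*

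$$1\le n_j\le2+2\sqrt{\kappa p(A_j)},\qquad \tau\,p(A_j)\ge4n_j\sqrt{\frac{\nu u}n},\qquad n\ge\frac{\Gamma(u)}{2^{12}\Lambda^4}.$$

Up to a logarithm, $n_j$ will be the number of queries needed to halve the error of the problem planted on $A_j$. The first condition will ensure (A1), and the second will ensure (A2).

### Hard Losses

To satisfy (A2), each planted function must have uniformly small gradients. It must also force slow linear convergence. Our construction combines the quadratic chain of Nesterov (2004) with the simplex-valued gradients of the nonsmooth function of Nemirovski and Yudin (1983). Orthogonal blocks are used as in Agarwal and Bottou (2015), and random directions with a dead zone as in Woodworth and Srebro (2016).

**Lemma 6.** *Let $b_1,\dots,b_R:[m]\to[0,1]$ have disjoint supports and means $\bar b_j>0$. Let $u_j>0$ and $q_j\in(0,1)$ satisfy*

$$\frac{4q_j}{(1-q_j)^2}\le\kappa\bar b_j, \tag{10}$$

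*and put $a_j=\sqrt{\nu u_j/(1-q_j)}$. For every $T\ge0$ there are a Euclidean space, a ball $\mathcal K$ centered at $0$, and random convex $a_j$-Lipschitz functions $\Phi_j$ with the following properties. The losses*

$$\ell_i=\sum_j\frac{b_j(i)}{\bar b_j}\Phi_j \tag{11}$$

*always satisfy (A1) and $F(0)\le\sum_ju_j$. Every algorithm making at most $T$ queries in expectation has*

$$\mathbb EF(\hat w)\ge\frac19\min\Big\{\sum_ju_jq_j^{2T_j}:\ T_j\in\mathbb Z_{\ge0},\ \sum_jT_j\le2T\Big\}.$$

For $q_j=e^{-2x}$, the left side of (10) equals $1/\sinh^2x$, which is at most $1/x^2$.

### Optimality on Every Training Set

**Theorem 7.** *There is a universal $c>0$ such that $T^*(\varepsilon)\ge c\,I(\varepsilon)/\Lambda^6$ for every pseudometric $\rho$, all $L\ge\nu$ and all $\Delta\ge32\varepsilon$.*

*Proof.* First, fix $u\le\Delta$ and take the sets of Lemma 5. Define

$$b_j(i)=\max\Big\{0,\ 1-\frac{2\rho(i,A_j)}\tau\Big\},\qquad u_j=\frac{un_j}n,\qquad q_j=e^{-8\Lambda/n_j}.$$

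The supports are disjoint, and $\bar b_j\ge p(A_j)$.

We check (10). If $\kappa p(A_j)\ge1$, then $n_j\le4\sqrt{\kappa p(A_j)}$, so $\sinh(4\Lambda/n_j)\ge1/\sqrt{\kappa p(A_j)}$. Otherwise $n_j\le4$, and

$$\sinh(4\Lambda/n_j)\ge\sinh\Lambda\ge\sqrt m\ge1/\sqrt{\kappa p(A_j)}.$$

Thus Lemma 6 applies, and its losses satisfy (A1) and (A3).

Second, we check (A2). Since $1-q_j\ge1-e^{-1/n_j}\ge1/(2n_j)$, Lemma 5 gives $a_j\le n_j\sqrt{2\nu u/n}\le\tau\bar b_j/2$. Hence

$$\|\nabla\ell_i(w)-\nabla\ell_{i'}(w)\|\le\frac\tau2\sum_j|b_j(i)-b_j(i')|.$$

Each $b_j$ is $(2/\tau)$-Lipschitz, which settles the case of at most one nonzero term. Otherwise $i$ and $i'$ lie in the supports of two different functions $b_j$ and $b_{j'}$. The right side is then $\tau-\rho(i,A_j)-\rho(i',A_{j'})$, which is at most $\rho(i,i')$ by the triangle inequality.

Third, if $\sum_jT_j\le2T$, Jensen's inequality gives

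$$\sum_ju_jq_j^{2T_j}=u\sum_j\frac{n_j}ne^{-16\Lambda T_j/n_j}\ge u\,e^{-32\Lambda T/n}.$$

Lemmas 5 and 6 therefore yield, for $9\varepsilon<u\le\Delta$,

$$T^*(\varepsilon)\ge\frac{\Gamma(u)}{2^{17}\Lambda^5}\ln\frac u{9\varepsilon}. \tag{12}$$

Finally, we choose $u$. By (2), the terms $\Gamma(2^s\varepsilon)$ of $I(\varepsilon)$ fall into at most $\Lambda$ classes, within each of which they differ by a factor of at most two. A class with largest index $s$ contributes at most $2(s+1)\Gamma(2^s\varepsilon)$. So some index $s$ in the sum has

$$(s+1)\Gamma(2^s\varepsilon)\ge I(\varepsilon)/(2\Lambda).$$

Take $u=2^{\max\{s,5\}}\varepsilon\le\Delta$. Then $\Gamma(u)\ge\Gamma(2^s\varepsilon)/32$ and $\ln(u/(9\varepsilon))\ge(s+1)/5$, and (12) proves the theorem. □

**Remark 3.** Some logarithmic loss in Theorem 7 is necessary. For unrelated losses with $m\gg\kappa$, Hannah et al. (2018) improve on $m\log(1/\varepsilon)$ by a factor of $\log(m/\kappa)$. We have not optimized the exponent six.

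## Applications

### Examples of Training Sets

If $\rho=0$, then $\Gamma(u)=1+\sqrt\kappa$, the cost of halving the error for one smooth function. If all distances equal $\delta$ and $\delta^2/(\nu u)\le m$, then $\Gamma(u)\asymp\sqrt\kappa+\delta^2/(\nu u)$, as in stochastic optimization. If all distances are sufficiently large, then $\Gamma(u)=m+\sqrt{m\kappa}$, as for an unstructured finite sum.

Next take $r$ equal clusters, sufficiently far apart, with all distances inside a cluster equal to $\delta$. An optimal coreset refines the clusters, and it either has more than $m/2$ cells or has $W\ge\delta/2$. Thus

$$\Gamma(u)\asymp r+\sqrt{r\kappa}+\frac{\delta^2}{\nu u}\qquad\text{whenever }\frac{\delta^2}{\nu u}\le m.$$

So both terms of (9) are necessary up to logarithms. In particular, under (A1)–(A3) alone, no method converges linearly to the exact optimum at a cost per stage that depends only on $r$ and $\kappa$.

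Covering numbers alone do not determine the complexity. Let $\kappa=m$, and place the examples at $\sqrt m$ sufficiently distant locations. With equal multiplicities, $\Gamma\asymp m^{3/4}$. If all locations but one hold a single example, then $\Gamma\asymp m^{1/2}$. These two training sets have the same covering numbers at every radius.

### Kernel Machines

Let $\nu=1$ and $\ell_i(w)=\lambda\,l(y_i\langle w,\phi(x_i)\rangle)$, with $\|\phi(x_i)\|=1$ and $y_i=\pm1$. For the squared hinge loss and the loss of the optimal margin distribution machine, $l'(1)=0$ and $l'$ is $L_0$-Lipschitz for some $L_0$. Let $\mathcal K$ be a centered ball of radius $H$ containing the unconstrained optimum. On this ball $|l'|\le L_0(1+H)$, so (A1) and (A2) hold with

$$L=\max\{1,\lambda L_0\},\qquad \rho(i,i')=\lambda L_0(1+2H)\,\|y_i\phi(x_i)-y_{i'}\phi(x_{i'})\|.$$

Cover each class by cells of diameter $\delta_\phi$ in feature space, and hold $\lambda,L_0,H$ fixed. After the linear phase in (9), the error is $O(\delta_\phi^2/T)$ with $T$ expected queries. This replaces the permanent $O(\delta_\phi)$ gap in the guarantee for CSVRG. In exchange, the model is supported on all queried examples, and not only on the core points.

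**Remark 4.** The hard losses of Lemma 6 are not kernel machines. Theorem 7 limits what can be deduced from (A1)–(A3), and does not exclude faster methods that use more structure. The nonsmooth hinge loss is not covered.

### Hölder Smooth Gradients

Let $x_i\in[0,1]^d$ and $\ell_i(w)=\ell(w;x_i)$. Fix $\alpha>0$ and replace (A2), also in Definition 3, by the following assumption.

- **(A2′)** For each $w\in\mathcal K$, the map $x\mapsto\nabla_w\ell(w;x)$ has continuous partial derivatives up to order $\lceil\alpha\rceil-1$. Those of top order are Hölder in the norm of $\mathbb H$, with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $G$.

**Theorem 8.** *Assume (A1), (A2′) and (A3), with $\Delta\ge32\varepsilon$, and put $\sigma=G^2/(\nu\varepsilon)$. For every training set in $[0,1]^d$,*

$$T^*(\varepsilon)=O\Big(\sqrt\kappa\log\frac\Delta\varepsilon+\sigma^{\frac d{d+2\alpha}}+\kappa^{\frac{2\alpha}{d+4\alpha}}\sigma^{\frac d{d+4\alpha}}\Big). \tag{13}$$

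*If the examples are the centers of a regular grid of $m\ge\sigma^{d/(d+2\alpha)}$ cubes, the matching lower bound holds. All constants depend only on $d$ and $\alpha$.*

*Proof.* Put $k_1=\sigma^{1/(d+2\alpha)}$ and $k_2=(\sigma^2/\kappa)^{1/(d+4\alpha)}$. The last two terms of (13) are

$$X_1=k_1^d=\sigma k_1^{-2\alpha},\qquad X_2=\sqrt{\kappa k_2^d}=\sigma k_2^{-2\alpha}.$$

*Upper bound.* Cut $[0,1]^d$ into $k^d$ equal cubes. Represent each example by its vector of monomials of degree less than $\alpha$. In each nonempty cube, choose as core points examples whose vectors form a maximum-volume basis of the span of the vectors in that cube. By Cramer's rule, every other vector there is a combination of these with coefficients in $[-1,1]$.

Let $h_i(w)$ be the same combination of the core gradients. This prediction is exact for polynomials of degree less than $\alpha$. Taylor's theorem therefore gives (3) with $e_i=O(Gk^{-\alpha})$, and $r=O(k^d)$.

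Run the stages of Theorem 4 with $M=1$. The last stage costs $O(k^d+\sqrt{\kappa k^d}+\sigma k^{-2\alpha})$. For $k=\max\{1,\lfloor\min\{k_1,k_2\}\rfloor\}$, this is $O(\sqrt\kappa+X_1+X_2)$. The stage at accuracy $2^s\varepsilon$ is treated in the same way with $\sigma$ replaced by $2^{-s}\sigma$. Summing proves (13).

*Lower bound.* Apply Lemma 6 with the single function $b_1\equiv1$, with $u_1=\Delta$ and $q_1=e^{-2/\sqrt\kappa}$. The loss does not depend on $x$, and we get $T^*(\varepsilon)\ge\frac18\sqrt\kappa\ln(\Delta/(9\varepsilon))$. This is the first term.

For the other terms, fix a smooth $b:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For an integer $1\le k\le k_1/4$, use the $R=k^d$ functions $b_j(x)=b(kx-j)$ with $j\in\{0,\dots,k-1\}^d$. The grid has at least $4k$ points per side, so $\bar b_j\ge4^{-d}/R$.

Take $u_j=32\varepsilon/R$ and $q_j=q$. Formula (11) defines a loss for every $x$, and its gradient has Hölder constant $O(k^\alpha\max_ja_j/\bar b_j)$. Hence (A2′) holds if

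$$k^{d+2\alpha}\le c_0(1-q)\sigma \tag{14}$$

for a small constant $c_0$. Below, $c_1\le1/4$ is another sufficiently small constant.

To obtain $X_1$, let $k=\lfloor c_1k_1\rfloor$. If $k=0$, then $X_1=O(1)$ is covered by the first term. Otherwise choose $q\le1/2$ small enough for (10). Then (14) holds. If $T\le R/4$, at least half of the $T_j$ vanish, and Lemma 6 gives expected error at least $16\varepsilon/9$. Thus $T^*(\varepsilon)\ge R/4=\Omega(X_1)$.

To obtain $X_2$, we may assume $X_2\ge X_1$. Then $k_2\le k_1$ and $k_2^d\le X_1\le\sqrt{\kappa k_2^d}$, so $k_2^d\le\kappa$. Let $k=\lfloor c_1k_2\rfloor$. If $k=0$, then $X_2=O(\sqrt\kappa)$ is again covered. Otherwise take $q=\exp(-2^{d+1}\sqrt{R/\kappa})$, which satisfies (10). Since $R\le\kappa$, we have $1-q\ge\frac12\sqrt{R/\kappa}$, and (14) follows from $k_2^{d/2+2\alpha}=\sigma/\sqrt\kappa$. By Lemma 6 and Jensen's inequality, the expected error is at least $\frac{32}9\varepsilon\,q^{4T/R}$. Hence $T^*(\varepsilon)=\Omega(\sqrt{\kappa R})=\Omega(X_2)$. □

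**Remark 5.** The exponent $d/(d+2\alpha)$ is that of randomized integration of Hölder functions (Bakhvalov 1959), and the grid of bump functions comes from that theory. The last term of (13) is specific to optimization. It exceeds the integration term exactly when $\kappa>\sigma^{d/(d+2\alpha)}$.

## Conclusion

In this paper, we determine the gradient query complexity of regularized smooth convex losses with data-Lipschitz gradients on every training set, up to factors polylogarithmic in its size. One coreset per accuracy level, used as a control variate, removes the approximation gap. In this model, no randomized algorithm can do better by more than these factors. Hessians that also vary slowly with the example may permit a faster linear rate, and finding the corresponding formula is left for future work.

# Supplementary Materials

## Constructing Coreset

*Proof of Lemma 1.* The total price is $J=r+\sum_j\sqrt{\kappa p(P_j)}+W/\theta$, which gives (a).

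Let $U_j$ and $t_j$ be the uncovered set and the minimum ratio when $P_j$ is chosen. Then

$$J=\sum_jt_jp(U_j)\frac{|P_j|}{|U_j|}\le\Big(\max_jt_jp(U_j)\Big)\sum_{k=1}^m\frac1k\le\Lambda\max_jt_jp(U_j).$$

This proves (b).

For (c), write $\Gamma=\Gamma(u)$. An optimal coreset has $W\le\sqrt{\nu u\Gamma}\le\theta\Gamma$, so its total price is at most $2\Gamma$. Intersecting its cells with $U_j$ does not raise their prices. By averaging, $t_jp(U_j)\le2\Gamma$ at every step. Hence $J\le2\Lambda\Gamma$, and (a) bounds the cost by $2\Lambda\Gamma+8\Lambda^2\Gamma\le10\Lambda^2\Gamma$. □

## Bounded Approximation Error

*Proof of Lemma 2.* Unbiasedness is immediate from (4). Define $D_i$ like $D$, with $\ell_i$ in place of $\ell$. Assumption (A1) gives $D_i\ge0$ and $\|\nabla\ell_i(w)-\nabla\ell_i(w')\|^2\le2LD_i(w',w)$. Bounding the variance by the second moment and using (3),

$$\mathbb E\|v-\nabla\ell(w)\|^2\le\sum_i\frac{\|\nabla\ell_i(w)-h_i(\tilde w_{g(i)})\|^2}{m^2\omega_i}\le\sum_i\frac{4LD_i(\tilde w_{g(i)},w)+2e_i^2}{m^2\omega_i}.$$

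For the first part, use $\omega_i\ge\pi_g/(2m\mu_g)$ and $\frac1m\sum_{i\in E_g}D_i\le D$. For the second, which vanishes if $W=0$, use $\omega_i\ge e_i/(2mW)$. The sum is then at most

$$8L\sum_g\frac{\mu_g}{\pi_g}D(\tilde w_g,w)+4W^2.$$

Since $8L\mu_g/\pi_g=\nu NB_g$, the lemma follows. □

## Lower Bound

*Proof of Lemma 5.* Write $\Gamma=\Gamma(u)$ and $C_0=512\Lambda^3$. Run the greedy procedure with $\theta=C_0\sqrt{\nu u/\Gamma}$. Lemma 1(a) gives $\Gamma\le J+C_0^2J^2/\Gamma$, so $J\ge\Gamma/(2C_0)$. By Lemma 1(b), there are $U$ and $t$ with

$$t\,p(U)\ge\frac\Gamma{2C_0\Lambda},\qquad \mathrm{pr}(A,c)\ge t\,p(A)\quad\text{for all nonempty }A\subseteq U\text{ and all }c. \tag{15}$$

If $t\,p(U)<4$, then $\Gamma<2^{12}\Lambda^4$. In that case take $R=1$, $A_1=[m]$, $n_1=1$ and $\tau=4\sqrt{\nu u}$. From now on, assume $t\,p(U)\ge4$ and set $\tau=t\theta/(2\Lambda)$.

We decompose $U$ by growing balls (Awerbuch 1985). Pick a remaining point $x$, and let $S_k$ be the set of remaining points within distance $k\tau$ of $x$. Take the least $k\ge0$ with $|S_{k+1}|\le2|S_k|$. The size more than doubled at each earlier step, so $k\le\log_2m$. Keep $S_k$, remove all of $S_{k+1}$ from the remaining points, and repeat.

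The kept sets are more than $\tau$ apart and have total mass at least $p(U)/2$. Each kept set $A$ lies within distance $\Lambda\tau=t\theta/2$ of its center. By (15),

$$t\,p(A)\le1+\sqrt{\kappa p(A)}+t\,p(A)/2,\qquad\text{so}\qquad t\,p(A)\le2+2\sqrt{\kappa p(A)}.$$

Merge the kept sets with $t\,p(A)<1$ into unions with $1\le t\,p(A)<2$, and discard the leftover, which has $t\,p(A)<1$. Let $A_1,\dots,A_R$ be these unions together with the unmerged sets, and put $n_j=t\,p(A_j)$. The separation and the first condition hold. Moreover,

$$n\ge\frac{t\,p(U)}2-1\ge\frac{t\,p(U)}4\ge\frac\Gamma{8C_0\Lambda}=\frac\Gamma{2^{12}\Lambda^4}.$$

Consequently $\theta^2\ge C_0\nu u/(8\Lambda n)=64\Lambda^2\nu u/n$. This gives $\tau\,p(A_j)=n_j\theta/(2\Lambda)\ge4n_j\sqrt{\nu u/n}$. □

*Proof of Lemma 6.*

**Step 1: one chain.** Fix $q\in(0,1)$, an integer $K$ and $\gamma\ge0$. Let $\zeta_k=q/(1-q)^2$ for $k<K$, and $\zeta_K=q/(1-q)$. For $t\in\mathbb R^K$, with $t_{K+1}=0$, define

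$$\chi_{q,\gamma}(t)=-t_1+\max_{1\ge\xi_1\ge\dots\ge\xi_K\ge0}\ \sum_{k=1}^K\Big[\xi_k(t_k-t_{k+1}-\gamma)-\frac{\xi_k^2}{2\zeta_k}\Big].$$

This function is convex, vanishes at $0$, and is within $K\gamma$ of $\chi_{q,0}$ everywhere. The maximizer $\xi$ is unique. With $\xi_0=1$, the $k$-th partial derivative is $\xi_k-\xi_{k-1}$. The function has three further properties.

(i) Since $\xi$ is monotone, the gradient has $\ell_1$ norm at most one, so $\chi_{q,\gamma}$ is $1$-Lipschitz. The maximand is $((1-q)^2/q)$-strongly concave in $\xi$, and the difference operator has norm at most two. Hence $\chi_{q,\gamma}$ is $(4q/(1-q)^2)$-smooth.

(ii) Suppose $|t_k|\le\gamma/2$ for all $k\ge l$. Each term with $k\ge l$ is then negative unless $\xi_k=0$, and setting these $\xi_k$ to zero preserves feasibility. So the value and gradient at $t$ equal those of the *$l$-th truncation*, defined by imposing $\xi_k=0$ for all $k\ge l$. This truncation depends only on $t_1,\dots,t_l$.

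(iii) Let $t_k^*=(1-q)q^{k-1}$ and $\gamma=0$. The unconstrained maximizer at $t^*$ is $\xi_k=\zeta_k(t_k^*-t_{k+1}^*)=q^k$, which is feasible. Hence $\nabla\chi_{q,0}(t^*)=-t^*$, and $t^*$ minimizes $\chi_{q,0}(t)+\frac12\|t\|^2$. At $t^*$, this function has the same value and gradient as the quadratic

$$-t_1+\frac12\sum_k\zeta_k(t_k-t_{k+1})^2+\frac12\|t\|^2.$$

Its minimum is therefore $-t_1^*/2=-(1-q)/2$. Also, for $0\le l\le K$,

$$\frac12\sum_{k>l}(t_k^*)^2=\frac{(1-q)\,q^{2l}\,(1-q^{2(K-l)})}{2(1+q)}. \tag{16}$$

Fix $K>2T$ so large that (16) is at least $(1-q)q^{2l}/4$ for all $l\le2T$ and all $q\in\{q_1,\dots,q_R\}$.

**Step 2: the losses.** Let $(v_{j,k})_{j\le R,\,k\le K}$ be a uniformly random orthonormal system in $\mathbb R^{d'}$. For $\gamma>0$, define

$$t_{j,k}(w)=\frac\nu{a_j}\langle v_{j,k},w\rangle,\qquad \Phi_j(w)=\frac{a_j^2}\nu\,\chi_{q_j,\gamma}\big(t_{j,1}(w),\dots,t_{j,K}(w)\big).$$

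By (i) and (10), $\Phi_j$ is $a_j$-Lipschitz and $L\bar b_j$-smooth. The supports of the $b_j$ are disjoint, so (A1) holds. The objective is $f=\frac\nu2\|\cdot\|^2+\sum_j\Phi_j$.

Let $f_0$ be the same objective with $\gamma=0$, and let $w_0$ be its global minimizer. Then $|f-f_0|=O(\gamma)$. Here and below, the constant in $O(\gamma)$ does not depend on $d'$ or on the random system.

The blocks are orthogonal, and $a_j^2(1-q_j)/\nu=u_j$. So (iii) gives $t_{j,k}(w_0)=(1-q_j)q_j^{k-1}$ and $f_0(0)-f_0(w_0)=\frac12\sum_ju_j$. By strong convexity, the ball $\mathcal K$ of squared radius $\sum_ju_j/\nu$ contains $w_0$. For small $\gamma$, we have $F(0)\le\sum_ju_j$.

**Step 3: each query reveals at most one vector.** Fix the random seed of the algorithm. A query $(i,w)$ belongs to block $j$ if $b_j(i)>0$. Queries belonging to no block return zero.

Consider a simulated run, cut off after $\lfloor2T\rfloor$ queries. Its $l$-th query to block $j$ reveals $v_{j,l}$ and is answered with the $l$-th truncation. Each query, and the output, is then a function of the vectors revealed before it. Given those vectors, each unrevealed vector is uniform on the unit sphere of their orthogonal complement. Its inner product with the current point $w\in\mathcal K$ therefore has second moment at most $\|w\|^2/(d'-RK)$.

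By Chebyshev's inequality and a union bound, the following event has probability tending to one as $d'\to\infty$, uniformly over algorithms: at every query and at the output, $|t_{j,k}|\le\gamma/2$ for all vectors not yet revealed. On this event, (ii) and induction show that the true run agrees with the simulated run up to the cutoff.

**Step 4: the error.** By Markov's inequality, the true run makes at most $2T$ queries with probability at least $1/2$. Suppose that this event and the event of Step 3 both occur, and let $T_j$ be the number of queries to block $j$. Then $|t_{j,k}(\hat w)|\le\gamma/2$ for all $k>T_j$. Strong convexity of $f_0$ and (16) give

$$F(\hat w)\ge\frac\nu2\|\hat w-w_0\|^2-O(\gamma)\ge\sum_j\frac{a_j^2}{2\nu}\sum_{k>T_j}t_{j,k}(w_0)^2-O(\gamma)\ge\frac14\sum_ju_jq_j^{2T_j}-O(\gamma).$$

Let $V>0$ be the minimum in the statement of the lemma. Since $F(\hat w)\ge0$ always, we obtain $\mathbb EF(\hat w)\ge(\frac12-o(1))(\frac V4-O(\gamma))$. Choosing first $\gamma$ small and then $d'$ large makes this at least $V/9$. □
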